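# Ignoring or Discounting? Inferring How Often a Single Observer Drops Data in Sequence Learning Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract:** A learner who updates too slowly might be ignoring some of her observations, or she might be discounting all of them. Can her guesses tell us which? We answer this for probability-matching n-gram observers of bounded order who predict binary stimuli and independently keep each observation with probability $\beta$. Suppose first that the stimulus is Markov of order $R$ with positive transition probabilities, and that the observer learns this order. One transcript of $T$ trials then identifies $\beta$, with optimal asymptotic variance $\beta^{5/2}(4-3\beta)^{3/2}/(2^R\log T)$ for $0<\beta<1$, but it cannot identify her prior. We next construct a stimulus that exposes her integer-valued counts. With $\beta$ bounded below and the prior pseudocount bounded above, it yields $\beta$ to within order $1/\log T$ and the pseudocount to within order $1/\sqrt{\log T}$. Both rates are minimax optimal over all experiments, including adaptive ones. The lower bounds already hold for observers who mix Markov orders with fixed weights.

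**Keywords:** stochastic processes; Bayesian models; sequence learning; identifiability; experimental design

## 1. Introduction

Bayesian models of cognition describe what an ideal observer would learn from every piece of evidence. Real observers often learn more slowly, and one explanation is that some of the evidence never registers. Uppal, Ferdinand and Marzen [1] built this possibility into a model of sequence learning. Their observer fits Markov models to a stream of symbols as in [2], randomly skips some updates, and guesses the next symbol. They found that her retention probability $\beta$ is confounded with the concentration of her prior, even when infinitely many clones of her are available.

The formulas of [1] represent skipped updates by multiplying every count by $\beta$. This describes an observer who *discounts* all observations. An observer who *ignores* some of them has the same counts on average, but her counts fluctuate and are whole numbers. In this paper, we ask what a single observer's guesses reveal about the data that she ignored.

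Each of these two differences turns out to be measurable. Under Markov stimuli with positive transition probabilities, the fluctuations identify $\beta$ for any observer who learns the Markov order. We find the exact optimal variance, and we show that her prior cannot be identified. Under a designed stimulus, the whole numbers can be resolved. This improves the error from order $1/\sqrt{\log T}$ to order $1/\log T$ and separates $\beta$ from the prior, without any clones. In the worst case over observers, no adaptive experiment improves on this rate. All of our results concern binary stimuli and observers of bounded order.

Several earlier ideas bear on this work. Daw and Courville [3] argued that fluctuations in an individual's behavior carry information about her learning algorithm that averaging destroys. Aubert, Lehéricy and Reynaud-Bouret [4] proved a logarithmic lower bound for estimating a constant learning rate of the Exp3 algorithm from one subject. Our analysis of Markov stimuli reduces the experiment to a hidden Ornstein–Uhlenbeck model, whose efficient estimation is known [5]. The reduction uses blocking techniques from the theory of asymptotic equivalence [6,7]. Our designed stimulus is in the spirit of the quantal analysis of synapses [8], and its estimator borrows from lattice fitting [9] and the doubling schedules of robust phase estimation [10]. We know of no earlier identifiability result or estimation rate for an observer who drops data at random.

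## 2. Background

### 2.1. The Experiment

On trial $t$, the observer makes a guess $\hat s_t\in\{0,1\}$ and then sees a symbol $s_t\in\{0,1\}$. The *transcript* lists the symbols and guesses. A *design* chooses each symbol, possibly at random, from the preceding transcript. Symbols before trial 1 are taken to be 0. We write $L=\log T$, where $T$ is the number of trials.

### 2.2. Observers Who Ignore and Observers Who Discount

The observer gives trial $t$ a hidden *attention weight* $\xi_t\in[0,1]$. These weights are independent and identically distributed. Put

$$\beta=\mathbb E\xi_t>0,\qquad \theta=\operatorname{Var}(\xi_t)/\beta^2 .$$

A *discounting* observer has $\xi_t=\beta$ and $\theta=0$. A *dropping* observer has $\xi_t\sim\mathrm{Bernoulli}(\beta)$ and $\theta=(1-\beta)/\beta$. As in the appendix of [1], $\beta$ is the probability of keeping an update, and a symbol whose update is dropped still serves as context for later symbols.

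Fix a largest order $r_{\max}$. For a word $w$ of length $r\le r_{\max}$, let $K_t(w,s)$ be the total weight of the trials before $t$ on which $w$ was followed by $s$. Let $K_t(w)=K_t(w,0)+K_t(w,1)$. If $w$ consists of the last $r$ symbols, the order-$r$ prediction and the overall prediction are

$$q_t^r=\frac{c+K_t(w,1)}{2c+K_t(w)},\qquad q_t=\sum_{r=0}^{r_{\max}}\omega_t^r\,q_t^r .$$

Here $c>0$ is a pseudocount and $\omega_t$ is a probability vector. The observer probability matches: she guesses 1 with probability $q_t$, using fresh randomness on each trial.

With concentration parameter $\alpha$ and complexity penalty $\gamma$, her posterior probability for order $r$ is proportional to

$$e^{-\gamma2^r}\prod_{w\in\{0,1\}^r}\frac{\mathrm{Beta}\big(\alpha+K_t(w,0),\,\alpha+K_t(w,1)\big)}{\mathrm{Beta}(\alpha,\alpha)} .$$

We distinguish three rules for choosing $\omega_t$.

- An *averaging* observer uses this posterior and has $c=\alpha$.
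- An *argmax* observer uses a most probable order and has $c=\alpha-1>0$.
- A *fixed-mixture* observer has constant $\omega_t=\omega$. This covers observers of a fixed order. It also covers the closed-form n-gram average of [1, Eq. (10)], which weights orders by their prior, once the orders are capped.

### 2.3. Tools from Probability and Statistics

We write TV for total variation distance and KL for relative entropy. We use the following standard facts.

**(F1)** Let $P_a$ be the law of independent Bernoulli variables with means $a_i$. If all $a_i\in[\delta,1-\delta]$, then $\mathrm{TV}(P_a,P_b)^2\le\delta^{-1}\sum_i(a_i-b_i)^2$. If the $b_i$ also stay away from 0 and 1 and the sum is finite, then $P_a$ and $P_b$ have the same null sets [11]. Brownian motions with drifts $f$ and $g$ are within total variation distance $\|f-g\|_{L^2}$.

**(F2)** A $\mathrm{Binomial}(b,x)$ variable plus an independent uniform variable on $(-\frac12,\frac12)$ is within total variation distance $Cb^{-1/2}$ of $\mathcal N(bx,bx(1-x))$. This holds uniformly for $x$ in compact subsets of $(0,1)$; see [7] and [12, Lemma 3.1].

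**(F3)** A bounded centered variable $Z$ has the law of Brownian motion at a randomized stopping time $\tau$, with $\mathbb E\tau=\mathbb EZ^2$ and $\mathbb E\tau^2\le4\mathbb EZ^4$. This is Skorokhod's embedding [13].

**(F4)** Suppose that, for every $h$, the log likelihood ratio of $\theta+h/a_T$ to $\theta$ is $h\Delta_T-h^2I/2+o_P(1)$, where $\Delta_T\Rightarrow\mathcal N(0,I)$ and $a_T\to\infty$. This property is called local asymptotic normality. Let $g$ be differentiable, and let $\psi(x)\ge 0$ be bounded, continuous and nondecreasing in $|x|$. Then all estimators $\tilde g_T$, randomized or not, satisfy

$$\sup_{F\text{ finite}}\ \liminf_{T}\ \max_{h\in F}\ \mathbb E_{\theta+h/a_T}\,\psi\big(a_T(\tilde g_T-g(\theta+h/a_T))\big)\ \ge\ \mathbb E\,\psi\big(\mathcal N(0,g'(\theta)^2/I)\big).$$

This is the local asymptotic minimax theorem [14, Theorem 3.11.5].

## 3. Results

We proceed in four steps. We first reduce experiments with Markov stimuli to a Gaussian model, and then read off what they reveal. We then design a better stimulus and show that its rates cannot be improved.

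### 3.1. Under Markov Stimuli, Guesses Track a Hidden Ornstein–Uhlenbeck Process

In Sections 3.1 and 3.2, the stimulus is Markov of minimal order $R\le r_{\max}$. After each of the $d=2^R$ contexts $w$, it emits a 1 with a known probability $p_w\in(0,1)$. We say that an observer *learns the order* if she is an averaging observer, an argmax observer, or an observer of fixed order $R$. Constants may depend on the stimulus, $r_{\max}$, $c$, $\alpha$, $\gamma$ and a positive lower bound for $\beta$. They do not otherwise depend on the law of the attention weights. The four lemmas below are proved in Appendix A.

**Lemma 1.** *Suppose that the observer learns the order, and let $w_t$ be the context on trial $t$. With probability tending to 1 as $t_0\to\infty$, uniformly for $\beta$ bounded below,*

$$|q_t-q_t^R|\le t^{-3/4}\quad\text{and}\quad |q_t^R-p_{w_t}|\le t^{-1/3}\qquad\text{for all }t\ge t_0 .$$

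By (F1), replacing $q_t$ with $q_t^R$ after trial $t_0$ therefore changes the law of the experiment by $o(1)$ in total variation.

We now index trials by visits to each context. For a context $w$, put $p=p_w$ and $\sigma^2=p(1-p)$. Let $X_i$ be the symbol following its $i$th visit, and reuse $\xi_i$ for the weight of that trial. The $X_i$ are independent $\mathrm{Bernoulli}(p)$ variables, independent of the weights. These arrays are independent across contexts, and the $X$ arrays determine the stimulus. After $n$ completed visits, the order-$R$ prediction is

$$x_n=\frac{c+\sum_{i\le n}\xi_iX_i}{2c+\sum_{i\le n}\xi_i}.$$

Its error has a visible part and a hidden part, which are driven respectively by

$$A_n=\sum_{i\le n}(X_i-p),\qquad S_n=\sum_{i\le n}(\xi_i/\beta-1)(X_i-p).$$

**Lemma 2.** *For each integer $m\ge0$, there is a coupling with a standard Brownian motion $W$, independent of $X$ and $\xi_1,\dots,\xi_m$, such that*

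$$f(t)=\frac{A_{\lfloor t\rfloor}+S_m}{\sigma t}+\frac{\sqrt\theta\,W(t-m)}{t}$$

*satisfies $\mathbb E\big(x_{\lfloor t\rfloor}-p-\sigma f(t)\big)^2\le Ct^{-3/2}$ for $t\ge\max(m,1)$. The constant does not depend on $m$. Moreover, $\mathbb E(x_n-p)^2\le C/n$, and $\mathbb E(x_n-x_{n'})^2\le C(n'-n)/n^2$ for $n'>n\ge1$.*

Take integers $n_0=k_0^4<N=k_1^4$ and $m\in\{0,n_0\}$. Let $G_n$ be a guess drawn with probability $x_n$.

**Lemma 3.** *There are randomized maps from $(G_n)_{n_0\le n<N}$ to a path on $[n_0,N]$, and back, that depend only on $p,n_0,N$ and have the following property. Conditionally on $(X,\xi,W)$, they carry the law of the guesses and the law of*

$$dY=f(t)\,dt+dB(t)$$

*to within total variation distance $\Delta$ of each other, where $\mathbb E\Delta\le Ck_0^{-1/2}$. Here $B$ is an independent Brownian motion.*

Removing the first term of $f$ leaves the following Gaussian model. We observe $d$ independent copies of

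$$dY=\sqrt\theta\,\frac{W(t-m)}{t}\,dt+dB(t),\qquad n_0\le t\le N. \tag{1}$$

In logarithmic time, this is an Ornstein–Uhlenbeck process observed in white noise over a period $\Lambda=\log(N/n_0)$. The next lemma is essentially known [5, Section 4]. We include a short proof that covers both of our initial conditions and the value $\theta=0$.

**Lemma 4.** *Let $m\in\{0,n_0\}$ and $\Lambda\to\infty$. In model (1), there is an estimator with $\sqrt{d\Lambda}\,(\hat\theta-\theta)\Rightarrow\mathcal N(0,(1+4\theta)^{3/2})$ for every $\theta\ge0$. At every $\theta>0$, the model is locally asymptotically normal with rate $\sqrt{d\Lambda}$ and information $(1+4\theta)^{-3/2}$.*

### 3.2. With a Markov Stimulus, We Can Infer the Variability of Attention and Nothing Else

**Theorem 1.** *Let the stimulus be as in Section 3.1.*

*(a) There is a randomized estimator, computed from the transcript and the stimulus law, such that for every observer who learns the order,*

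$$\sqrt{2^R\log T}\,(\hat\theta-\theta)\Rightarrow\mathcal N\big(0,(1+4\theta)^{3/2}\big).$$

*If she is a dropping observer with $0<\beta<1$, then $\hat\beta=1/(1+\max(\hat\theta,0))$ satisfies*

$$\sqrt{2^R\log T}\,(\hat\beta-\beta)\Rightarrow\mathcal N(0,V),\qquad V=\beta^{5/2}(4-3\beta)^{3/2}.$$

*(b) For dropping observers who learn the order, this variance is optimal, even if everything except $\beta$ is known. That is, for $0<\beta<1$, every sequence of estimators $\tilde\beta$ and every loss $\psi$ as in (F4),*

$$\lim_{H\to\infty}\ \liminf_{T\to\infty}\ \sup_{|\beta'-\beta|\le H/\sqrt L}\mathbb E_{\beta'}\,\psi\big(\sqrt{dL}\,(\tilde\beta-\beta')\big)\ \ge\ \mathbb E\,\psi(\mathcal N(0,V)).$$

**Proof.** Take $k_0=\lceil\log L\rceil$. By Lemma 1, we may assume that the observer uses $q_t^R$ on all trials $t>n_0$. In particular, her guess at a context after $n\ge n_0$ completed visits is $G_n$.

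(a) Let $N$ be the largest fourth power below $T/L$, so that $\Lambda\sim L$. With probability tending to 1, every context is visited $N$ times by trial $T$. For each context, apply the first map of Lemma 3 with $m=0$, and subtract the known drift $A_{\lfloor t\rfloor}/(\sigma t)$. The result is within $o(1)$ of model (1) in total variation, so the estimator of Lemma 4 applies. For dropping observers, the delta method gives the variance $\beta^4(1+4\theta)^{3/2}$. This equals $V$ because $1+4\theta=(4-3\beta)/\beta$.

(b) Let $N$ be the smallest fourth power above $T$, and take $m=n_0$. We show how to simulate the transcript for $\beta'$ from model (1) with $\theta'=(1-\beta')/\beta'$.

First draw the $X$ arrays and the first $n_0$ weights of each context. Next draw the guesses for the first $n_0$ visits to each context. Their probabilities depend only on the variables already drawn: trials $t\le n_0$ involve no later weights, and on subsequent trials the observer uses $x_n$ with $n<n_0$. Finally, add the drift $(A_{\lfloor t\rfloor}+S_{n_0})/(\sigma t)$ to independent data from (1), and apply the second map of Lemma 3. This reproduces the first $T$ trials with total variation error $o(1)$.

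Apart from the Gaussian data, the simulation uses $\beta'$ only in the law of $dn_0$ weights and in the definition of $S_{n_0}$. Replacing $\beta'$ by $\beta$ in both places costs $O(n_0|\beta'-\beta|)=o(1)$ in total variation, by (F1). The simulation then needs no knowledge of $\beta'$. Hence every estimator from the transcript yields an estimator in model (1) whose risk agrees up to $o(1)$, uniformly over the stated range of $\beta'$. Apply Lemma 4 and (F4) with $g(\theta)=1/(1+\theta)$. □

The variance does not depend on the transition probabilities or on the observer's prior. The next theorem shows that $\theta$ is also the only feature of the observer that can be consistently estimated.

**Theorem 2.** *Let the stimulus be as in Section 3.1. Consider two observers who learn the order, with possibly different rules, priors and laws of attention weights. The laws of their infinite transcripts have the same null sets if $\theta=\theta'$. They are mutually singular if $\theta\ne\theta'$.*

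**Proof.** If $\theta\ne\theta'$, Theorem 1(a) gives tests whose two error probabilities tend to zero. This implies singularity.

If $\theta=\theta'$, apply Lemma 2 with $m=0$ to both observers, using the same $X$ and $W$ in each context. The function $f$ is then the same for both, so $\sum_n\mathbb E(x_n-x_n')^2<\infty$. Together with Lemma 1, this gives $\sum_t(q_t-q_t')^2<\infty$ almost surely. Both sequences lie in $(0,1)$ and approach $p_{w_t}$, so they stay away from 0 and 1. By (F1), the conditional laws of the guesses, given the stimulus and both sets of weights, have the same null sets. Integrating over these variables proves the claim. □

Thus, under these stimuli, no test can separate a discounting observer from an ideal one with vanishing error. A dropping observer with $\beta<1$ can be separated from both.

### 3.3. With a Designed Stimulus, We Can Resolve the Observer's Counts

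Suppose that the stimulus consists almost entirely of 0s, and that the observer has retained $k$ of the rare 1s. She then guesses 1 with probability about $(c+k)/(\beta t)$. In logarithmic time, these guesses occur at rate $(c+k)/\beta$, and the possible rates form a lattice of spacing $1/\beta$. We will measure many lattice steps at once while keeping track of their exact number.

Fix $0<\beta_0<1$ and $c_0>0$. Let $\mathcal O$ be the class of dropping observers with $\beta\ge\beta_0$ and $0<c\le c_0$, using *any* rule that computes $\omega_t$ from past symbols and attention weights.

**Theorem 3.** *For all large $T$, there are a deterministic stimulus and estimators $\hat\beta,\hat c$ such that, for every observer in $\mathcal O$,*

$$\mathbb E(\hat\beta-\beta)^2\le\frac{C}{(\log T)^2},\qquad \mathbb E(\hat c-c)^2\le\frac{C}{\log T}.$$

*The stimulus depends only on $T$ and $r_{\max}$. The constant depends only on $r_{\max},\beta_0,c_0$.*

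**Proof.** Below, $b>0$ denotes small constants with the same dependence as $C$.

*The stimulus.* Let $n=\lceil L^{1/5}\rceil$ and $M_j=2^{j-n}n$ for $j\ge n$. Let $J$ be the largest index with $M_J\le L$. Put

$$\ell_0=\frac L{10},\qquad \ell_j=\frac{L}{10n}\ \ (1\le j\le n),\qquad \ell_j=\frac{\sqrt{M_jL}}{20}\ \ (n<j\le J).$$

Window $j$ consists of the trials in $[e^{u_j},e^{u_j+\ell_j})$, where $u_0=L/2$ and $u_{j+1}=u_j+\ell_j+1$. Since $\sum_j\ell_j<0.38L$ and $J=O(L^{1/5})$, all windows end before trial $T$.

In the gap before window $j\ge1$, show a batch of 1s. The batch contains a single 1 if $j\le n$, and $M_j$ of them if $j>n$. Within the gap, precede and follow each 1 by at least $r_{\max}$ zeros. The gaps have length at least $\sqrt T$, so there is room. All other symbols are 0. There are at most $3L$ ones in total.

*The measurements.* Let $\kappa_j$ be the number of retained 1s in batch $j$, and set

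$$\mu_j=(c+\kappa_1+\dots+\kappa_j)/\beta .$$

Let $D$ be the event that $|\sum_{i<t}\xi_i-\beta t|\le t^{3/5}$ for all $t\ge\sqrt T$. By Hoeffding's inequality, $\mathbb P(D^c)\le Ce^{-bT^{1/10}}$.

During window $j$, the context at order $r$ is $0^r$. We have $K_t(0^r,1)=\kappa_1+\dots+\kappa_j$ for every $r$, and $K_t(0^r)=\sum_{i<t}\xi_i+O(L)$. On $D$, every $q_t^r$, and hence also $q_t$, therefore equals

$$\frac{\mu_j}{t}\big(1+O(T^{-1/5})\big).$$

Let $\hat\mu_j$ be the number of guesses of 1 in window $j$, divided by $\ell_j$. Conditionally on weights in $D$, it has mean $\mu_j(1+O(T^{-1/5}))$, and the guesses are independent. Also, $\mu_j\le Cn$ for $j\le n$ and $\mu_j\le CM_j$ for $j>n$. With $\eta=\beta_0/16$, Bernstein's inequality gives the conditional bounds

$$\mathbb P\Big(|\hat\mu_j-\mu_j|>\frac{\eta}{2n}\Big)\le2e^{-bL/n^4}\quad(j\le n),\qquad \mathbb P\Big(|\hat\mu_j-\mu_j|>\frac\eta2\Big)\le2e^{-b\sqrt{L/M_j}}\quad(j>n). \tag{2}$$

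*The estimator.* Write $z_*=1/\beta$ and $\hat\delta_j=\hat\mu_j-\hat\mu_{j-1}$, which estimates $\kappa_jz_*$. Define nested compact sets of candidate spacings by

$$V_n=\{z\in[1,1/\beta_0]:\ \operatorname{dist}(\hat\delta_j,\{0,z\})\le\eta/n\ \text{ for }1\le j\le n\},$$

$$V_j=\{z\in V_{j-1}:\ \operatorname{dist}(\hat\delta_j,z\mathbb Z)\le\eta\}\qquad(n<j\le J).$$

Let $\hat z$ be the smallest point of the last nonempty set, or 1 if $V_n$ is empty. Put $\hat\beta=1/\hat z$, so that $|\hat\beta-\beta|\le|\hat z-z_*|$.

*The error.* Let $E_n$ be the event on which the following all hold:

- $D$ occurs;
- $\kappa_j=1$ for some $1\le j\le n$;
- $\kappa_j\ge\beta_0M_j/2$ for all $j>n$;
- $|\hat\mu_j-\mu_j|\le\eta/(2n)$ for all $0\le j\le n$.

By (2) and binomial tail bounds, $\mathbb P(E_n^c)\le Ce^{-bL^{1/5}}$. For $j>n$, let $E_j=E_{j-1}\cap\{|\hat\mu_j-\mu_j|\le\eta/2\}$. We claim that on $E_j$,

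$$z_*\in V_j\qquad\text{and}\qquad |z-z_*|\le\frac1{4M_j}\ \text{ for all }z\in V_j. \tag{3}$$

The first assertion is immediate from the definitions. For the second, start with $j=n$ and choose $i\le n$ with $\kappa_i=1$. Then $\hat\delta_i\ge1-\eta$ is not within $\eta/n$ of 0. Every $z\in V_n$ is therefore within $\eta/n$ of $\hat\delta_i$, and so within $2\eta/n\le1/(4n)$ of $z_*$.

Now let $j>n$ and $z\in V_j$. Some integer $k$ satisfies $|kz-\kappa_jz_*|\le2\eta$. By induction, and since $z\ge1$,

$$|k-\kappa_j|\le2\eta+\kappa_j|z-z_*|\le\frac18+\frac{M_j}{4M_{j-1}}=\frac58 .$$

Hence $k=\kappa_j$, and $|z-z_*|\le2\eta/\kappa_j\le1/(4M_j)$. This proves (3).

On $E_j$ we have $\hat z\in V_j$, whatever happens in later windows. Splitting according to the first failure and using (2) gives

$$\mathbb E(\hat\beta-\beta)^2\le\mathbb P(E_n^c)+\sum_{j=n+1}^J\frac{2e^{-b\sqrt{L/M_j}}}{16M_{j-1}^2}+\frac1{16M_J^2}\le\frac C{L^2}.$$

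For the last step, note that $M_J>L/2$ and that $\sum_j(L/M_j)^2e^{-b\sqrt{L/M_j}}$ is bounded, because the $M_j$ form a geometric sequence.

Finally, set $\hat c=\min(\hat\beta\hat\mu_0,c_0)$. On $D$, the conditional mean squared error of $\hat\mu_0$ is $O(1/L)$. Since $|\hat c-c|\le|\hat\mu_0-\mu_0|+\mu_0|\hat\beta-\beta|$, the second bound follows. □

### 3.4. In the Worst Case, No Adaptive Experiment Does Better

Fix mixture weights $\omega$ and any design. Let $P_{\beta,c}$ be the law of the first $T$ trials for the fixed-mixture dropping observer with these parameters.

**Theorem 4.** *For $T\ge2$, $\beta/2\le\beta'\le\beta$ and $c/2\le c'\le c$,*

$$\mathrm{KL}(P_{\beta,c}\|P_{\beta',c})\le C(\beta-\beta')\log T,\qquad \mathrm{KL}(P_{\beta,c}\|P_{\beta,c'})\le C(c-c')^2\log T .$$

*The constant depends only on $\beta,c,r_{\max}$, and not on the design. Consequently, when we optimize over designs and estimators, the minimax root mean squared error over $\mathcal O$ has order $1/\log T$ for $\beta$ and $1/\sqrt{\log T}$ for $c$. The same holds for the subclass with any given fixed mixture.*

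**Proof.** Write $\beta'=\rho\beta$ and $\varepsilon=1-\rho\le\frac12$. Generate the second observer's weights as $\xi_t\zeta_t$, where the $\zeta_t$ are independent $\mathrm{Bernoulli}(\rho)$ variables. Revealing $(\xi,\zeta)$ can only increase relative entropy. The chain rule and joint convexity then give

$$\mathrm{KL}(P_{\beta,c}\|P_{\beta',c})\le\sum_r\omega^r\sum_{t\le T}\mathbb E\,\mathrm{KL}\big(\mathrm{Bern}(q_t^r)\,\|\,\mathrm{Bern}(q_t'^{\,r})\big). \tag{4}$$

The expectation uses the *first* observer's transcript. That transcript is independent of $\zeta$, however the design adapts. Given the transcript and $\xi$, each count $K_t'(w,s)$ of the second observer is therefore $\mathrm{Binomial}(K_t(w,s),\rho)$.

Let $a_0,a_1,y_0,y_1$ be positive numbers, with $a=a_0+a_1$ and $y=y_0+y_1$. Two uses of $\log x\le x-1$ give

$$\sum_s\frac{a_s}a\log\frac{a_s/a}{y_s/y}\le\frac1a\sum_s\Big(a_s\log\frac{a_s}{y_s}-a_s+y_s\Big)\le\frac1a\sum_s\frac{(a_s-y_s)^2}{y_s}. \tag{5}$$

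Apply this at the current context with $a_s=c+k$ and $y_s=(c+Q)/\rho$, where $k=K_t(w,s)$ and $Q=K_t'(w,s)$. Let $Q^+\sim\mathrm{Binomial}(k+1,\rho)$ and $c_*=\min(c,1)$. We use the identity

$$\frac{\mathbb P(Q=j)}{1+j}=\frac{\mathbb P(Q^+=j+1)}{\rho(k+1)} .$$

Averaging over $Q$ gives

$$\mathbb E\frac{(a_s-y_s)^2}{y_s}\le\frac1{\rho c_*}\mathbb E\frac{(\rho k-\varepsilon c-Q)^2}{1+Q}\le\frac{\mathbb E(\rho k-\varepsilon c+1-Q^+)^2}{\rho^2c_*(k+1)}=\frac{(k+1)\rho\varepsilon+\varepsilon^2(1-c)^2}{\rho^2c_*(k+1)}\le C\varepsilon .$$

Each expectation in (4) is thus at most $C\varepsilon\,\mathbb E[1/(2c+K_t(w_t))]$, where $w_t$ is the current context of length $r$.

The weight $\xi_t$ is independent of the past, and a context's count increases by one on each retained visit. Therefore

$$\sum_{t\le T}\mathbb E\frac1{2c+K_t(w_t)}=\frac1\beta\,\mathbb E\sum_{t\le T}\frac{\xi_t}{2c+K_t(w_t)}\le\frac{2^r}\beta\sum_{j=0}^{T-1}\frac1{2c+j}\le C\log T. \tag{6}$$

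This proves the first inequality. For the second, give both observers the same weights and apply (5) with $y_s=c'+K_t(w,s)$. Its right side is at most $2(c-c')^2/(c'a)$, and (6) applies again.

Now take $\beta=1$, $c=c_0$, $\beta'=1-b/L$ and $c'=c_0-b/\sqrt L$, with $b$ small. By Pinsker's inequality, each pair of laws has total variation distance at most $\frac12$. For such a pair, any estimator has mean absolute error at least a quarter of the parameter difference under one of the two laws. Theorem 3 supplies the matching upper bounds. □

## 4. Discussion

The confounding of $\beta$ with the prior in [1] depends on replacing random counts by their means. For the dropping observers studied here, the counts carry two further signals. Markov stimuli expose their variance, which identifies $\beta$ but not the prior. A stimulus with rare, isolated events exposes their integrality, which identifies both $\beta$ and the pseudocount. Within the Markov family, richer stimuli help: each additional unit of order that the observer learns halves the asymptotic variance.

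These signals accumulate slowly. At the optimal rates, halving the error requires replacing $T$ by about $T^4$ under a Markov stimulus, or by about $T^2$ under the designed stimulus. Taking Theorem 1 at face value, with $\beta=\frac12$, $R=2$ and 500 trials, gives a standard error near 0.17. This number is an illustration only, since our results are asymptotic.

We have assumed bounded orders, independent attention weights and exact probability matching. Our lower bound for adaptive designs uses fixed-mixture observers. It settles the minimax rate over $\mathcal O$, but leaves open whether an observer *known* to average over her posterior, or to take its argmax, can be made to reveal $\beta$ faster. The sharp constant for designed stimuli is also open.

## Appendix A. Proofs of the Lemmas

**Proof of Lemma 1.** Let $\pi$ give the stationary probabilities of words, all of which are positive. The last $r_{\max}+1$ symbols form a finite irreducible Markov chain. Solving its Poisson equation writes $K_t(w,s)-\beta\pi(ws)t$ as a martingale with bounded increments plus a bounded remainder. The bounds do not depend on the law of the weights.

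Apply the maximal Azuma–Hoeffding inequality up to time $2^{j+1}$, at level $C(2^j\log j)^{1/2}$, and sum over $j$. With probability at least $1-C/\log t_0$, we obtain

$$|K_t(w,s)-\beta\pi(ws)t|\le C\sqrt{t\log\log t}$$

for all $t\ge t_0$ and all relevant words. Work on this event, with $t_0$ large. For $r\ge R$, the empirical transition frequencies and the predictions $q_t^r$ are within $C\sqrt{\log\log t/t}$ of the true transition probabilities. This proves the second assertion.

By Stirling's formula, the unnormalized log posterior of order $r$ is

$$-H_r-2^{r-1}\log t+O(1),\qquad H_r=-\sum_{|w|=r}\sum_sK_t(w,s)\log\frac{K_t(w,s)}{K_t(w)} .$$

If $r<R$, then $H_r-H_R\ge bt$ for some $b>0$. Indeed, $H_r/(\beta t)$ converges to the conditional entropy given $r$ symbols, and $R$ is minimal.

If $r>R$, let $H_*$ be the weighted negative log likelihood at the true transition probabilities. Then

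$$H_R-H_r\le H_*-H_r\le C\log\log t ,$$

because $H_*-H_r$ is a sum of counts times relative entropies of size $O(\log\log t/t)$. Since $2^{r-1}-2^{R-1}\ge\frac12$, the posterior odds of $r$ against $R$ are at most $t^{-1/2}(\log t)^C$.

An argmax observer therefore chooses $R$. An averaging observer satisfies $|q_t-q_t^R|\le t^{-1}(\log t)^{C}\le t^{-3/4}$. For an observer of fixed order $R$, the first assertion is trivial. □

**Proof of Lemma 2.** Put $D_n=A_n+S_n$ and $\Xi_n=\sum_{i\le n}\xi_i$. Then

$$x_n-p=\frac{\beta D_n+c(1-2p)}{2c+\Xi_n}.$$

When $\Xi_n\ge\beta n/2$, this differs from $D_n/n$ by at most $C/n+C|D_n|(1+|\Xi_n-\beta n|)/n^2$. The complementary event has exponentially small probability, and both quantities are bounded on it. Fourth-moment bounds for sums of bounded independent variables give

$$\mathbb E(x_n-p-D_n/n)^2\le C/n^2. \tag{A1}$$

The last two assertions follow, since $\mathbb E(D_n/n)^2\le C/n$ and $\mathbb E(D_n/n-D_{n'}/n')^2\le C(1/n-1/n')$.

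If $\theta=0$, then $S_n=0$, and any independent $W$ will do. Otherwise, take a Brownian motion $\tilde B$ independent of $X$ and $\xi_1,\dots,\xi_m$. Conditionally on $X$, use (F3) to embed the variables $(\xi_i/\beta-1)(X_i-p)$, for $i>m$, successively in $\tilde B$. Since $X_i\ne p$, this defines the remaining weights, with the correct joint law.

We obtain $S_n-S_m=\tilde B(\tau_{n-m})$. The increments of $\tau$ are independent and identically distributed, with mean $\theta\sigma^2$ and bounded second moment. By Itô's isometry,

$$\mathbb E\big(S_n-S_m-\tilde B(\theta\sigma^2(n-m))\big)^2=\mathbb E\big|\tau_{n-m}-\theta\sigma^2(n-m)\big|\le C\sqrt n .$$

Set $W(t)=\tilde B(\theta\sigma^2t)/(\sigma\sqrt\theta)$, divide by $n^2$, and combine with (A1). Passing from $n=\lfloor t\rfloor$ to $t$ adds mean squared error $O(t^{-2})$. □

**Proof of Lemma 3.** Divide the indices into blocks $[k^4,(k+1)^4)$ of length $b_k\asymp k^3$, for $k_0\le k<k_1$.

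The first map takes the sum of the guesses in each block and adds an independent uniform variable on $(-\frac12,\frac12)$. It then subtracts $b_kp$ and divides by $\sigma$. These numbers are used as the block increments of $Y$, and the path is filled in with independent Brownian bridges.

The second map rounds $b_kp+\sigma\times(\text{increment})$ to the nearest integer in $[0,b_k]$. It then chooses a uniformly random binary block with that sum.

Let $\bar x_k$ be the average of $x_n$ over block $k$. Lemma 2 gives

$$\mathbb E(\bar x_k-p)^2\le Ck^{-4},\qquad \sum_{n\text{ in block }k}\mathbb E(x_n-\bar x_k)^2\le Ck^{-2}. \tag{A2}$$

Except with probability $O(k_0^{-3})$, every $\bar x_k$ is within $\sigma^2/2$ of $p$. On the exceptional event, take $\Delta=1$.

Otherwise, condition on $(X,\xi,W)$. Let $\bar P$ be the law of guesses with probability $\bar x_k$ throughout block $k$. Let $\bar Q$ be the law of Brownian motion with drift $(\bar x_k-p)/\sigma$ on block $k$. By (F2) and a comparison of the two Gaussian variances, the first map carries $\bar P$ to within

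$$C\sum_k\big(b_k^{-1/2}+|\bar x_k-p|\big)$$

of $\bar Q$. Applying the two maps in succession preserves $\bar P$, so the same bound holds in the reverse direction.

By (F1), replacing $\bar P$ and $\bar Q$ with the two laws in the lemma costs at most

$$C\Big(\sum_k\sum_{n\text{ in block }k}(x_n-\bar x_k)^2+\int_{n_0}^N\big(x_{\lfloor t\rfloor}-p-\sigma f(t)\big)^2dt\Big)^{1/2}.$$

By (A2) and Lemma 2, both error terms have expectation $O(k_0^{-1/2})$. □

**Proof of Lemma 4.** Substitute $t=n_0e^u$ and $d\tilde Y=t^{-1/2}dY$. Each path in (1) becomes $\sqrt\theta\,U(u)$ observed in standard white noise on $[0,\Lambda]$. Here $U$ is a centered Gaussian process with covariance

$$e^{-|u-u'|/2}-(m/n_0)\,e^{-(u+u')/2}.$$

This is the Green's function of $-\phi''+\phi/4$ with $\phi'(\Lambda)=-\phi(\Lambda)/2$. The left boundary condition is $\phi'(0)=\phi(0)/2$ if $m=0$, and $\phi(0)=0$ if $m=n_0$. Comparison with Neumann and Dirichlet conditions shows that the covariance eigenvalues satisfy

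$$\tfrac14+\big((i-1)\pi/\Lambda\big)^2\le\lambda_i^{-1}\le\tfrac14+(i\pi/\Lambda)^2 .$$

In the eigenbasis, the data are independent variables $Z_{w,i}\sim\mathcal N(0,1+\theta\lambda_i)$. We have $\lambda_i\le4$ and $\sum_i\lambda_i=O(\Lambda)$. Comparing the sum with an integral gives

$$\sum_i\Big(\frac{\lambda_i}{1+\theta\lambda_i}\Big)^2=\frac\Lambda\pi\int_0^\infty\frac{dy}{(y^2+\frac14+\theta)^2}+O(1)=\frac{2\Lambda}{(1+4\theta)^{3/2}}+O(1). \tag{A3}$$

Put $\delta_i=h\lambda_i/(\sqrt{d\Lambda}\,(1+\theta\lambda_i))$, so that $\max_i|\delta_i|\to0$. Expanding the Gaussian densities, the log likelihood ratio of $\theta+h/\sqrt{d\Lambda}$ to $\theta$ is

$$\frac12\sum_{w,i}\delta_i\Big(\frac{Z_{w,i}^2}{1+\theta\lambda_i}-1\Big)-\frac14\sum_{w,i}\delta_i^2+o_P(1).$$

Equation (A3) and Lyapunov's central limit theorem give local asymptotic normality.

For the estimator, take $\vartheta\ge0$ and set

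$$g_i(\vartheta)=\frac{\lambda_i}{(1+\vartheta\lambda_i)^2},\qquad \Theta(\vartheta)=\frac{\sum_{w,i}g_i(\vartheta)(Z_{w,i}^2-1)}{d\sum_ig_i(\vartheta)\lambda_i}.$$

Each $\Theta(\vartheta)$ is unbiased for $\theta$, with variance $O(1/\Lambda)$. By (A3) and the central limit theorem, $\Theta(\theta)$ has the required normal limit. Define $\hat\theta=\Theta(\max(\Theta(0),0))$.

It remains to justify substituting the consistent estimate $\max(\Theta(0),0)$ for $\theta$. Since $|g_i'|\le8\lambda_i$, the denominator of $\Theta$ has derivative $O(\Lambda)$. The derivative of the centered numerator $\sum_{w,i}g_i(\vartheta)(Z_{w,i}^2-1-\theta\lambda_i)$ has second moment $O(\Lambda)$, uniformly in $\vartheta$. The oscillation of this numerator over $|\vartheta-\theta|\le\delta$ therefore has mean $O(\delta\sqrt\Lambda)$. Letting $\Lambda\to\infty$ and then $\delta\to0$ gives $\hat\theta-\Theta(\theta)=o_P(\Lambda^{-1/2})$. □
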